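\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{Proof}{\par\noindent{\em Proof.} \rm}{\hfill$\square$\par\medbreak}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\bT}{\mathbf T}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Exact controllability and stabilizability of a sharp-tipped Timoshenko beam by a single actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}

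\begin{document}
\maketitle

\begin{abstract}
We study a Timoshenko beam that tapers to a free tip at one end and is elastically supported at the other. The radius of gyration of the cross-section vanishes like $x^m$, $0<m<2$, and shear waves are assumed to be slower than bending waves. For a uniform beam, this inequality of the speeds rules out exponential decay when only the rotation angle is damped. We show that the tip can remove this obstruction. Viscous damping of the rotation angle on an arbitrary subinterval gives exponential decay if and only if $m=1$ and a tip parameter avoids a discrete set defined by an explicit recurrence. For a homogeneous wedge, only a sequence of opening angles tending to zero is excluded. The same condition is necessary for a single boundary force or moment to give exact controllability in the energy space, or exponential stabilization by velocity feedback. It is also sufficient, except for finitely many values of one support stiffness. The threshold time is then $2(T_1+T_2)$, where $T_1>T_2$ are the two travel times. With two boundary controls, the threshold time is $T_1+T_2$ under the tip condition and $2T_1$ otherwise. The proofs rest on determining exactly when the tip converts high-frequency shear waves into bending waves.
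\end{abstract}

\section{Introduction}
Blades, wedges and needles end in a tip where both mass and stiffness vanish. In control theory, degeneracy is usually treated as an obstacle, and one asks how much of it can be tolerated. Leugering, Wang and Zhang \cite{LWZ} took up this question for the Timoshenko beam. They let the shear and bending stiffnesses vanish at one end and keep the thickness constant. Under a smallness condition, they obtain exact controllability and exponential stabilization with two boundary actuators. Here we consider the degeneracy that they set aside, in which the cross-section itself vanishes. It turns out that such a beam can be easier to control than a non-degenerate one.

Let $w$ be the deflection, $\psi$ the rotation angle, $Q=K(x)(w_x+\psi)$ the shear force and $M=EI(x)\psi_x$ the bending moment. The system is
\begin{equation}\label{sys}
\begin{aligned}
&\rho(x)w_{tt}-Q_x=0,\qquad I_\rho(x)\psi_{tt}-M_x+Q=0 &&\text{in }(0,T)\times(0,\ell),\\
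&Q=M=0 &&\text{at }x=0,\\
&Q+\gamma w=f_1(t),\qquad M+\delta\psi=f_2(t) &&\text{at }x=\ell,
\end{aligned}
\end{equation}
with $\gamma,\delta>0$ and initial data of finite energy. Near the tip, $\rho$ and $K$ behave like $x^p$, while $I_\rho$ and $EI$ behave like $x^{p+2m}$, where $p\ge0$ and $0<m<2$. A wedge has $(p,m)=(1,1)$ and a cone has $(p,m)=(2,1)$. We assume $K/\rho<EI/I_\rho$, as is the case for ordinary materials. The travel times of shear and bending waves then satisfy
\[
T_1:=\int_0^\ell\sqrt{\rho/K}\,dx\;>\;T_2:=\int_0^\ell\sqrt{I_\rho/EI}\,dx .
\]
The precise hypothesis is (H) in Section \ref{prelim}. This class of beams is disjoint from that of \cite{LWZ}, where the wave speeds vanish at $x=0$.

The problem of \textbf{exact boundary controllability} is to join any two states of finite energy in time $T$ by controls in $L^2(0,T)$. We are mainly interested in the case where one of $f_1,f_2$ is zero. The dual problem of \textbf{exact observability} is to bound the energy of an uncontrolled solution by the corresponding boundary velocities. For \textbf{stabilizability}, we use either velocity feedback at $x=\ell$ or a viscous damping of $\psi$ on a subinterval.

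All the answers depend on one condition at the tip, called (C) below. It requires that $m=1$ and that $\kappa=\lim_{x\to0}x^2K/EI$ lie outside a discrete set, defined by a three-term recurrence. Under (H) we prove the following.
\begin{center}
\begin{tabular}{l|l|l}
 & (C) holds & (C) fails\\ \hline
damping of $\psi$ on a subinterval & exponentially stable & not exponentially stable\\
one boundary control & threshold time $2(T_1+T_2)$ & never exactly controllable\\
one boundary feedback & exponentially stable & not exponentially stable\\
two boundary controls & threshold time $T_1+T_2$ & threshold time $2T_1$\\
two boundary feedbacks & exponentially stable & exponentially stable
\end{tabular}
\end{center}
The positive statements for one boundary actuator exclude a finite set of values of the support stiffness in the unactuated boundary condition. A threshold time $T_*$ means exact controllability for $T>T_*$ and its failure for $T<T_*$. No smallness condition is needed.

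The reason is that a linear taper has no intrinsic length. It therefore reflects all high frequencies in the same way, and in general it turns a fixed fraction of an incident shear wave into a bending wave. For $m<1$ the coupling is too weak to do this. For $m>1$ the two branches of the dispersion relation decouple adiabatically.

For non-degenerate beams, stabilization by two boundary feedbacks goes back to Kim and Renardy \cite{KR}. The time for control from one end is $2\max\{T_1,T_2\}$; see the discussion and references in \cite{LWZ}. With one damper, the theory is governed by the condition of equal speeds. Soufyane \cite{So} and Soufyane and Wehbe \cite{SW} proved that a uniform beam with damped rotation angle is exponentially stable if and only if the two speeds coincide. Ammar-Khodja, Kerbal and Soufyane \cite{AKS} showed that equal speeds are also necessary for non-uniform beams with boundary feedback on the rotation angle. For different speeds one obtains polynomial decay \cite{Al,ACGW}, and controllability by one boundary control in spaces that depend on arithmetic properties of the coefficients \cite{ACGW}. Recent results of the same kind are \cite{LZ}, on polynomial decay with one Kelvin--Voigt damping, and \cite{AS}, on the failure of exact controllability by one force for a related two-speed system.

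Degenerate strings and Euler--Bernoulli beams are treated in \cite{Gu,ACL,CF}. Tapered beams also appear in the study of acoustic black holes \cite{BHN,SCS}. For first-order hyperbolic systems, it is well known that a coupling matrix in the boundary condition affects controllability and the control time \cite{Ru,HO}. In \eqref{sys} no such matrix is prescribed. It is generated by the singularity, and our main task is to decide when it is diagonal.

Section \ref{prelim} contains the assumptions, the exceptional set and well-posedness. Section \ref{mult} gives two multiplier estimates for time-harmonic solutions. In Section \ref{refl} we determine when the tip converts one wave into the other. Sections \ref{obs} and \ref{contr} treat observability and controllability, and Section \ref{stab} treats stabilizability.

\section{Assumptions and preliminaries}\label{prelim}
\subsection{The coefficients and the exceptional set}
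Throughout the paper we make the following assumption.

\medskip\noindent{\bf (H):} There are $p\ge0$, $m\in(0,2)$ and positive functions $\hat\rho,\hat K,\hat I,\widehat{EI}\in C^2([0,\ell])$ such that
\[
\rho=x^p\hat\rho,\quad K=x^p\hat K,\quad I_\rho=x^{p+2m}\hat I,\quad EI=x^{p+2m}\widehat{EI},\qquad \hat K/\hat\rho<\widehat{EI}/\hat I\ \text{ on }[0,\ell].
\]

We introduce the slownesses, the impedances and some derived quantities:
\begin{gather*}
\sigma_1=\sqrt{\rho/K},\quad\sigma_2=\sqrt{I_\rho/EI},\quad Z_1=\sqrt{\rho K},\quad Z_2=\sqrt{I_\rho EI},\\
\tau_j(x)=\int_0^x\sigma_j,\qquad a_j=\frac{Z_j'}{2Z_j},\qquad b=\sqrt{Z_1/Z_2}=x^{-m}\hat b .
\end{gather*}
The functions $\sigma_j,\hat b$ are positive and $C^2$ on $[0,\ell]$. Moreover $xa_j\in C^1([0,\ell])$, $\sigma_1>\sigma_2$ and $T_j=\tau_j(\ell)$. The tip parameters are
\[
r=\frac{\sigma_2(0)^2}{\sigma_1(0)^2}\in(0,1),\qquad \kappa=\frac{\hat K(0)}{\widehat{EI}(0)}=\hat b(0)^2\,\frac{\sigma_2(0)}{\sigma_1(0)} .
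\]
Regarding $\kappa$ as a variable, define polynomials $q_n(\kappa)$ by $q_{-2}=q_{-1}=0$, $q_0=q_1=1$ and
\begin{equation}\label{rec}
(n+1)(n+p+2)(q_{n+2}-q_n)=r\,n(n+p+1)(q_n-q_{n-2})-\kappa q_n,\qquad n\ge0 .
\end{equation}

\begin{proposition}\label{exc}
The limits $F_0=\lim_k q_{2k}$ and $F_1=\lim_k q_{2k+1}$ exist locally uniformly in $\kappa\in\mathbb C$. The zero set $\cE(p,r)$ of $F_0F_1$ is a sequence of positive numbers tending to infinity.
\end{proposition}
\begin{Proof}
Put $e_n=q_n-q_{n-2}$ and $c_n=(n+1)(n+p+2)$. Then $e_{n+2}=r_ne_n-\kappa q_n/c_n$ with $0\le r_n\le r$. Hence $N_n=|q_n|+\frac r{1-r}|e_n|$ satisfies
\[
N_{n+2}\le|q_n|+\frac{|e_{n+2}|}{1-r}\le\Big(1+\frac{|\kappa|}{(1-r)c_n}\Big)N_n .
\]
It follows that $|q_n|\le C\exp(C|\kappa|^{1/2})$, and then that $e_n=O(n^{-2})$ locally uniformly. So $F_0,F_1$ exist and are entire of order at most $1/2$.

For $\kappa\le0$, induction gives $e_n\ge0$ and $q_{n+2}\ge(1+|\kappa|/c_n)q_n$. Thus $F_0,F_1\ge1$ on $(-\infty,0]$, and both grow there faster than any polynomial. By Hadamard's theorem they have infinitely many zeros. The zeros of $q_n$ are the eigenvalues of a real tridiagonal matrix whose opposite off-diagonal entries have positive products, so they are real. By Hurwitz's theorem, the zeros of $F_0,F_1$ are real too.
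\end{Proof}

The condition announced in the introduction is
\[
\text{\bf (C):}\qquad m=1\quad\text{and}\quad\kappa\notin\cE(p,r).
\]

\begin{example}\label{wedge}\rm
Take a homogeneous beam of unit width, with density $m_0$, Young's modulus $E$, effective shear modulus $G<E$ and thickness $h(x)$. Then
\[
\rho=m_0h,\quad K=Gh,\quad I_\rho=m_0h^3/12,\quad EI=Eh^3/12 .
\]
Let $h\in C^3([0,\ell])$ be positive on $(0,\ell]$ with a simple zero at $0$. Then (H) holds with $p=m=1$, $r=G/E$ and $\kappa=12G/(Eh'(0)^2)$. So (C) holds unless the slope $h'(0)$ belongs to a certain sequence tending to zero, whatever the rest of the profile. The same is true for circular cross-sections whose radius has a simple zero, with $p=2$.
\end{example}

\subsection{Weighted spaces}
Functions are complex valued, and we write $X=(w,\psi)$. Let $\cH$ be the Hilbert space with $\|X\|_\cH^2=\int_0^\ell(\rho|w|^2+I_\rho|\psi|^2)dx$. Let $\cV$ be the space of pairs that are locally absolutely continuous on $(0,\ell]$ and satisfy
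\[
B(X,X):=\int_0^\ell\big(K|w'+\psi|^2+EI|\psi'|^2\big)dx+\gamma|w(\ell)|^2+\delta|\psi(\ell)|^2<\infty .
\]
It is a Hilbert space with scalar product $B$.

\begin{proposition}\label{emb}
The space $\cV$ is densely and compactly embedded in $\cH$. Moreover,
\begin{equation}\label{hpsi}
\int_0^\ell x^q|\psi|^2dx\le C\,B(X,X)\qquad\text{if }q>-1\text{ and }q\ge p+2m-2 .
\end{equation}
\end{proposition}
\begin{Proof}
Hardy's inequality $\int_0^\ell x^q|f|^2\le C\big(\int_0^\ell x^{q+2}|f'|^2+|f(\ell)|^2\big)$, valid for $q>-1$, gives \eqref{hpsi}. Fix $0<\varepsilon<\min\{1,4-2m\}$. Writing $w'=(w'+\psi)-\psi$ and using \eqref{hpsi} with $q=p+2-\varepsilon$, we get $\int x^{p+2-\varepsilon}|w'|^2\le CB(X,X)$. Hardy's inequality for $w$, and \eqref{hpsi} with $q=p+2m-\varepsilon$, now give
\[
\int_0^\ell x^{-\varepsilon}\big(\rho|w|^2+I_\rho|\psi|^2\big)dx\le C\,B(X,X).
\]
Compactness follows from Rellich's theorem away from $0$. Density is clear.
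\end{Proof}

\subsection{Well-posedness}
A solution of \eqref{sys} is a function $X\in C([0,T];\cV)\cap C^1([0,T];\cH)$ such that
\[
\frac d{dt}(X_t,\phi)_\cH+B(X,\phi)=f\cdot\overline{\phi(\ell)}\qquad\text{for all }\phi\in\cV,
\]
where $f=(f_1,f_2)$. The conditions at $x=0$ are the natural ones for this formulation. We call a solution \emph{free} if $f=0$. The energy is $E(t)=\frac12\big(\|X_t\|^2_\cH+B(X,X)\big)$.

\begin{proposition}\label{wp}
For initial data in $\cV\times\cH$ and $f\in L^2(0,T)^2$ there is a unique solution. The trace $y=X_t(\cdot,\ell)$ belongs to $L^2(0,T)^2$, and
\begin{equation}\label{direct}
E(t)=E(0)+\re\int_0^tf\cdot\bar y,\qquad \sup_{[0,T]}E+\|y\|_{L^2}^2\le C_T\big(E(0)+\|f\|_{L^2}^2\big).
\end{equation}
The same holds backwards in time.
\end{proposition}
\begin{Proof}
Uniqueness follows by expanding in the eigenfunctions of $B$ in $\cH$. Let the data be finite sums of eigenfunctions and let $f\in C_c^\infty(0,T)^2$. Subtracting the static response to $f(t)$, we find a solution in $C^1([0,T];\cV)\cap C^2([0,T];\cH)$. It is $H^2$ in $x$ away from $0$ and satisfies the energy identity.

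Multiply the two equations by $\chi\bar w_x$ and $\chi\bar\psi_x$, where the smooth function $\chi$ vanishes near $0$ and equals $1$ near $\ell$. The coefficients are non-degenerate on the support of $\chi$, so integration by parts gives $\|y\|^2_{L^2}\le C_T\sup E$. Together with $\sup E\le E(0)+\|f\|_{L^2}\|y\|_{L^2}$, this proves \eqref{direct}. The general case follows by density.
\end{Proof}

\section{Multiplier identities}\label{mult}
\subsection{Time-harmonic solutions}
For $\lambda>0$, let $\cN_\lambda$ be the set of $X\in\cV$ such that $e^{i\lambda t}X$ solves \eqref{sys} for some control. This space does not depend on $\gamma,\delta$. Testing with functions that are constant near $0$ shows that its elements satisfy
\begin{equation}\label{QM}
Q(x)=-\lambda^2\int_0^x\rho w,\qquad M(x)=\int_0^x(Q-\lambda^2I_\rho\psi).
\end{equation}
To $X\in\cN_\lambda$ we attach the vector $Y=(u_1,v_1,u_2,v_2)\in L^2(0,\ell)^4$, where
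\[
u_1=\lambda Z_1^{1/2}w,\quad v_1=Z_1^{-1/2}Q,\quad u_2=\lambda Z_2^{1/2}\psi,\quad v_2=Z_2^{-1/2}M .
\]
The beam equations become
\begin{equation}\label{ode}
Y'=\Big(\lambda\cM\big(x,\tfrac{b(x)}\lambda\big)+\frac{\cR(x)}x\Big)Y,\qquad
\cM(x,\beta)=\begin{pmatrix}0&\sigma_1&-\beta&0\\-\sigma_1&0&0&0\\0&0&0&\sigma_2\\0&\beta&-\sigma_2&0\end{pmatrix},
\end{equation}
with $\cR=x\operatorname{diag}(a_1,-a_1,a_2,-a_2)\in C^1([0,\ell])$. The eigenvalues of $\cM$ are $\pm ik_1,\pm ik_2$, where $k_1^2\ge\sigma_1^2$ and $k_2^2\le\sigma_2^2$ are the roots of
\begin{equation}\label{disp}
(k^2-\sigma_1^2)(k^2-\sigma_2^2)=\beta^2\sigma_1\sigma_2 .
\end{equation}
In particular, $k_2^2$ has the sign of $\sigma_1\sigma_2-\beta^2$. Both $\cM$ and $\cR$ are skew with respect to the Hermitian form
\[
J(Y,\tilde Y)=\frac1{2i}\sum_{j=1}^2\big(v_j\overline{\tilde u_j}-u_j\overline{\tilde v_j}\big),
\]
which measures the energy flux. The amplitudes of the waves travelling towards the tip ($+$) and away from it ($-$) are
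\[
g_j^\pm=\tfrac12(u_j\mp iv_j)e^{\mp i\lambda\tau_j},\qquad g^\pm=(g_1^\pm,g_2^\pm),\qquad g=(g^+,g^-).
\]
Note that $|Y|^2=2|g|^2$ and $\im(\bar u_jv_j)=|g_j^+|^2-|g_j^-|^2$.

\begin{proposition}\label{flux}
Let $X\in\cN_\lambda$ and $\tilde X\in\cN_{\tilde\lambda}$.
\begin{enumerate}
\item[{\rm(i)}] We have $|v_1(x)|\le C\lambda\int_0^x|u_1|$ with $C$ independent of $\lambda$. The functions $u_j\tilde v_j/x$ and $bu_2v_1$ are integrable on $(0,\ell)$.
\item[{\rm(ii)}] $J(Y,\tilde Y)(x)=(\lambda-\tilde\lambda)\int_0^xJ(\cM(\cdot,0)Y,\tilde Y)$. In particular, $|g^+(x)|=|g^-(x)|$.
\item[{\rm(iii)}] The map $X\mapsto g^+(\ell)$ is a bijection from $\cN_\lambda$ onto $\mathbb C^2$.
\end{enumerate}
\end{proposition}
\begin{Proof}
(i) Since $Z_j(x')\le CZ_j(x)$ for $x'\le x$, \eqref{QM} gives the bound on $v_1$, and also $|v_2(x)|\le C\int_0^x(b|v_1|+\lambda|u_2|)$. By Hardy's inequality, $v_1/x\in L^2$. If $m\le1$, then $bv_1\in L^2$, and hence $v_2/x\in L^2$. If $m>1$, then $u_2/x\in L^2$ by \eqref{hpsi}, and $b|u_2v_1|\le C|u_2/x|\,|v_1/x|$. The claims follow in both cases.

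(ii) The two sides have the same derivative by \eqref{ode}. The constant of integration vanishes because $J(Y,\tilde Y)/x$ is integrable.

(iii) If $g^+(\ell)=0$, then $Y(\ell)=0$ by (ii), so $X=0$. Prescribing $g^+(\ell)$ amounts to prescribing $Q+i\lambda Z_1w$ and $M+i\lambda Z_2\psi$ at $\ell$. The form of this boundary value problem differs from $B$ by a compact form on $\cV$. So uniqueness implies existence.
\end{Proof}

There is therefore a unitary $2\times2$ matrix $S(\lambda)$, the \emph{reflection matrix}, such that
\[
g^-(\ell)=S(\lambda)g^+(\ell)\qquad\text{for all }X\in\cN_\lambda .
\]

\subsection{Two multipliers}
The first multiplier is used near the tip. It is chosen so that the singular coupling cancels exactly.

\begin{proposition}\label{poho}
There are $x_*,\lambda_*,C>0$ such that, for $\lambda\ge\lambda_*$, $X\in\cN_\lambda$ and $0<x\le x_*$,
\[
\int_0^x|Y|^2\le C\big(x+\lambda^{-1}+\lambda^{-1}x^{1-m}\big)|Y(x)|^2 .
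\]
\end{proposition}
\begin{Proof}
The real and imaginary parts of \eqref{ode} form a Hamiltonian system with Hamiltonian $H/2$, where
\[
H=\lambda\sum_j\sigma_j(|u_j|^2+|v_j|^2)+2\re\big(a_1\bar u_1v_1+a_2\bar u_2v_2-b\,\bar u_2v_1\big).
\]
So $(xH)'$ is obtained by differentiating the coefficients only. We also have
\[
\re(\bar u_jv_j)'=\lambda\sigma_j(|v_j|^2-|u_j|^2)+(-1)^jb\re(\bar u_2v_1).
\]
Put $\theta=-(xb)'/b\in C^1([0,\ell])$ and $\Psi=xH+\theta\re(\bar u_1v_1-\bar u_2v_2)$. The terms containing $\bar u_2v_1$ cancel in $\Psi'$, which leaves
\begin{align*}
\Psi'={}&\lambda\sum_j(x\sigma_j)'(|u_j|^2+|v_j|^2)+\lambda\theta\big[\sigma_1(|v_1|^2-|u_1|^2)+\sigma_2(|u_2|^2-|v_2|^2)\big]\\
&+2\sum_j(xa_j)'\re(\bar u_jv_j)+\theta'\re(\bar u_1v_1-\bar u_2v_2).
\end{align*}
The second line is $O(|Y|^2)$. Since $\theta(0)=m-1$, the first line with its coefficients taken at $x=0$ is
\[
\lambda\sigma_1\big((2-m)|u_1|^2+m|v_1|^2\big)+\lambda\sigma_2\big(m|u_2|^2+(2-m)|v_2|^2\big).
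\]
Hence $\Psi'\ge c\lambda|Y|^2$ for small $x$ and large $\lambda$. By Proposition \ref{flux}(i), $\Psi/x$ is integrable, so $\Psi\to0$ along a sequence $x\to0$. It remains to integrate and to use $|\Psi|\le C(\lambda x+1+x^{1-m})|Y|^2$.
\end{Proof}

The second multiplier is used away from the tip. Its construction is the commutator argument of the adiabatic theorem, which goes back to Kato \cite{Ka}.

\begin{proposition}\label{adia}
For $(x,\beta)\in[0,\ell]\times[0,\beta_*]$, let $P(x,\beta)$ be a continuous family of Riesz projections of $\cM(x,\beta)$, associated with a group of eigenvalues that stays apart from the others. Write $P=P(x,b(x)/\lambda)$. If $b/\lambda\le\beta_*$ on $[x_1,\ell]$, then every solution of \eqref{ode} satisfies
\[
\big|J(PY,Y)(\ell)-J(PY,Y)(x_1)\big|\le\frac C\lambda\Big(|Y(\ell)|^2+\frac{|Y(x_1)|^2}{x_1}+\int_{x_1}^\ell\frac{|Y|^2}{x^2}dx\Big),
\]
with $C$ independent of $\lambda$ and $x_1$.
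\end{proposition}
\begin{Proof}
The family $P(x,\beta)$ is $C^2$, and $|xb'|+|x^2b''|\le Cb$. Hence $F=xP'+[P,\cR]$ satisfies $|F|+|xF'|\le C$. From $P^2=P$ we get $PFP=(1-P)F(1-P)=0$. The map $W\mapsto[\cM,W]$ is invertible on matrices with this property, because the two groups of eigenvalues are separated. So there is $W$ with $[\cM,W]=F$ and $|W|+|xW'|\le C$.

Let $A=P+W/(\lambda x)$. Since $\cM$ and $\cR$ are $J$-skew,
\[
\frac d{dx}J(AY,Y)=J\big((A'+[A,\lambda\cM+\cR/x])Y,Y\big)=\frac1\lambda J\Big(\Big(\big(\tfrac Wx\big)'+\tfrac{[W,\cR]}{x^2}\Big)Y,Y\Big).
\]
Integrating over $[x_1,\ell]$ gives the result.
\end{Proof}

\subsection{High-frequency inequalities}
Put $\nu=\max\{1,m\}$ and $x_\lambda=\lambda^{-1/\nu}$.

\begin{proposition}\label{hf}
There are $R_0\ge1$ and $C$ such that, for large $\lambda$ and all $X\in\cN_\lambda$,
\begin{align}
&\tfrac12|Y(\ell)|^2\le|Y(x)|^2\le2|Y(\ell)|^2, &&R_0x_\lambda\le x\le\ell,\label{hf1}\\
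&\textstyle\int_0^x|Y|^2\le C(x+x_\lambda)|Y(\ell)|^2, &&0<x\le\ell,\label{hf2}\\
&|g(x)-g(\ell)|\le C\lambda^{-1}x^{1-2\nu}|g(\ell)|, &&R_0x_\lambda\le x\le\ell.\label{hf3}
\end{align}
Moreover, as $\lambda\to\infty$, uniformly in $X\in\cN_\lambda$ and for $\mu$ in bounded sets,
\begin{equation}\label{hf4}
\|g-g(\ell)\|_{L^2(0,\ell)}=o(1)|g(\ell)|,\qquad S(\lambda+\mu)-S(\lambda)\to0 .
\end{equation}
\end{proposition}
\begin{Proof}
For $x\ge Rx_\lambda$ and $\lambda\ge1$ we have $b/\lambda\le CR^{-m}$ and $\lambda x\ge R$. Apply Proposition \ref{adia}, with a small $\beta_*$, to the two eigenvalues in the upper half-plane. Their projection satisfies
\[
J(PY,Y)=|g^+|^2+O(b/\lambda)|Y|^2=\tfrac14|Y|^2+O(b/\lambda)|Y|^2 .
\]
Let $N$ be the maximum of $|Y|^2$ on $[Rx_\lambda,\ell]$. For large $R$ we obtain $\big||Y(x)|^2-|Y(\ell)|^2\big|\le C(R^{-m}+R^{-1})N$ on this interval. Fix $R=R_0$ so that the right side is at most $N/4$. This gives \eqref{hf1}. Proposition \ref{poho} at $x=R_0x_\lambda$ then gives \eqref{hf2}.

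By \eqref{ode}, $g'=\Omega g$, where $\Omega$ has zero diagonal. Every other entry has the form $c(x)e^{i\lambda\varphi(x)}$. Here $c$ is a constant multiple of $a_1$, $a_2$ or $b$, and $\varphi'$ is one of $\pm2\sigma_j$, $\pm\sigma_1\pm\sigma_2$. So $|c|+|xc'|\le Cx^{-\nu}$, and $\varphi'$ stays away from zero. One integration by parts in $\int_x^\ell\Omega g$, together with \eqref{hf1}, gives \eqref{hf3}. The first part of \eqref{hf4} follows from \eqref{hf2} on $(0,\varepsilon)$ and \eqref{hf3} on $(\varepsilon,\ell)$.

Finally, let $\tilde X\in\cN_{\lambda+\mu}$ and $|g^+(\ell)|=|\tilde g^+(\ell)|=1$. By Proposition \ref{flux}(ii) and \eqref{hf2}, $|J(Y,\tilde Y)(\varepsilon)|\le C|\mu|(\varepsilon+x_\lambda)$. On the other hand,
\[
J(Y,\tilde Y)=\sum_j\Big(g_j^+\overline{\tilde g_j^+}e^{-i\mu\tau_j}-g_j^-\overline{\tilde g_j^-}e^{i\mu\tau_j}\Big).
\]
Evaluate this at $x=\varepsilon$, use \eqref{hf3}, and let first $\lambda\to\infty$ and then $\varepsilon\to0$. We find that $g^+\cdot\overline{\tilde g^+}-g^-\cdot\overline{\tilde g^-}\to0$ at $x=\ell$. This means that $S(\lambda+\mu)^*S(\lambda)$ tends to the identity.
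\end{Proof}

\section{Reflection at the tip}\label{refl}
The number $|S_{21}(\lambda)|^2=|S_{12}(\lambda)|^2$ is the fraction of the incident energy that changes type on reflection. We now decide when its limit is positive.

\subsection{The case $m\ne1$}
\begin{proposition}\label{noconv}
If $m\ne1$, then $S_{21}(\lambda)\to0$ as $\lambda\to\infty$.
\end{proposition}
\begin{Proof}
Take $X\in\cN_\lambda$ with $g^+(\ell)=(1,0)$. Let $P$ be the projection associated with $\pm ik_1$. Since $k_1^2-k_2^2\ge\sigma_1^2-\sigma_2^2$, Proposition \ref{adia} applies for every $\beta_*$. Where $b/\lambda$ is bounded, we have
\begin{equation}\label{JP}
J(PY,Y)=\im(\bar u_1v_1)+O(b/\lambda)|Y|^2 .
\end{equation}
At $x=\ell$ this equals $1-|S_{11}|^2+o(1)=|S_{21}|^2+o(1)$. We look for a point where it is small.

\emph{Case $m<1$.} Fix $R\ge R_0$ and let $x_1=R/\lambda$. By \eqref{ode}, $\im(\bar u_1v_1)'=-b\im(\bar u_2v_1)$. By Proposition \ref{flux}(i), $\im(\bar u_1v_1)$ vanishes at $0$, and $|v_1(x)|\le C\lambda x^{1/2}\|Y\|_{L^2(0,x)}$. With \eqref{hf2}, this gives
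\[
|\im(\bar u_1v_1)(x_1)|\le C\lambda x_1^{1-m}\int_0^{x_1}|Y|^2\le CRx_1^{1-m}\to0 .
\]
Also $b(x_1)/\lambda\to0$. Now \eqref{JP}, \eqref{hf1} and Proposition \ref{adia} give $\limsup|S_{21}|^2\le C/R$. Since $R$ is arbitrary, the claim follows.

\emph{Case $m>1$.} Here $b/\lambda=\hat b(x)(x/x_\lambda)^{-m}$ and $\lambda x_\lambda\to\infty$. Fix $\varepsilon>0$ so small that $(b/\lambda)^2\ge2\sigma_1\sigma_2$ on $[\varepsilon x_\lambda,4\varepsilon x_\lambda]$. Note that $b/\lambda$ is bounded on $[\varepsilon x_\lambda,\ell]$, uniformly in $\lambda$.

On the first interval, \eqref{disp} shows that $\cM$ has two simple real eigenvalues $\pm\vartheta$ with $\vartheta\ge c>0$. Their projections satisfy $P_++P_-=1-P$ and $|P_\pm|+|xP_\pm'|\le C$. Hence
\[
\big(|P_\pm Y|^2\big)'=\pm2\lambda\vartheta|P_\pm Y|^2+O(|Y|^2/x).
\]
Multiply by $\chi(x/x_\lambda)$, where $0\le\chi\in C_c^\infty(\varepsilon,4\varepsilon)$ equals $1$ on $[2\varepsilon,3\varepsilon]$, and integrate by parts. By \eqref{hf2},
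\[
\int_{2\varepsilon x_\lambda}^{3\varepsilon x_\lambda}\big(|Y|^2+\lambda x_\lambda|(1-P)Y|^2\big)dx\le C\int_0^{4\varepsilon x_\lambda}|Y|^2dx\le Cx_\lambda .
\]
So the integrand on the left is bounded by a constant at some point $x_1\in[2\varepsilon x_\lambda,3\varepsilon x_\lambda]$. Since $J(Y,Y)=0$, we get
\[
|J(PY,Y)(x_1)|=|J((1-P)Y,Y)(x_1)|\le C(\lambda x_\lambda)^{-1/2}.
\]
By \eqref{hf1} and \eqref{hf2}, the right side in Proposition \ref{adia} is $O(1/(\lambda x_\lambda))$. Thus $J(PY,Y)(\ell)\to0$.
\end{Proof}

\subsection{The case $m=1$}
\begin{proposition}\label{volt}
Let $m=1$, $\lambda\in\mathbb C$ and $(w_0,\psi_0)\in\mathbb C^2$. Then \eqref{QM}, together with
\begin{equation}\label{wpsi}
w=w_0+\int_0^x(Q/K-\psi),\qquad\psi=\psi_0+\int_0^xM/EI,
\end{equation}
has a unique solution with $w,\psi\in C([0,\ell])$. It is entire in $\lambda$ and depends continuously on $\hat\rho,\hat K,\hat I,\widehat{EI}$ in the uniform norm. For $\lambda>0$, these solutions form the space $\cN_\lambda$.
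\end{proposition}
\begin{Proof}
Let $N(x)=\sup_{[0,x]}(|w|+|\psi|)$. Then \eqref{QM} gives $|Q|\le Cx^{p+1}N$ and $|M|\le Cx^{p+2}N$, so the integrands in \eqref{wpsi} are bounded by $CN(x)$. Successive approximations therefore converge like an exponential series, locally uniformly in $\lambda$ and in the coefficients. This proves the first two assertions.

The solution lies in $\cV$. For $\phi\in\cV\subset\cH$, the function $(Q\bar\phi_1+M\bar\phi_2)/x$ is integrable, so integration by parts produces no term at $0$. Thus the solution belongs to $\cN_\lambda$, which has dimension two.
\end{Proof}

\begin{proposition}\label{conv}
If $m=1$, then $S(\lambda)$ has a limit $S_\infty$ as $\lambda\to\infty$. This limit is diagonal if and only if $F_0(\kappa)F_1(\kappa)=0$.
\end{proposition}
\begin{Proof}
\emph{Step 1: reduction to an infinite wedge.} Use the variable $z=\lambda x$ and the unknowns $\lambda^{1-p/2}(w,\psi/\lambda)$. This turns \eqref{QM}, \eqref{wpsi} into the same system with frequency $1$ and coefficients $\hat\rho(z/\lambda),\dots,\widehat{EI}(z/\lambda)$, and it leaves $Y$ unchanged. Fix the tip values of the new unknowns. By Proposition \ref{volt}, $Y(z/\lambda)$ converges for each $z>0$ to the vector $\mathcal Y(z)$ of the system whose hatted coefficients are frozen at $0$.

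Let $G(z)$ be the amplitudes of $\mathcal Y$, formed with the phases $\sigma_j(0)z$. Then $g(z/\lambda)\to G(z)$. By \eqref{hf1} and \eqref{hf3},
\[
\limsup_{\lambda\to\infty}|g(\ell)-G(z)|\le C|G(R_0)|/z,\qquad z\ge R_0 .
\]
So $G(z)$ has a limit $G(\infty)$, and $g(\ell)\to G(\infty)$. By \eqref{hf1}, this limit is nonzero unless the tip values vanish. Also $|G^+(\infty)|=|G^-(\infty)|$. Hence the linear map from tip values to $G^+(\infty)$ is invertible. It follows that $S(\lambda)\to S_\infty$, where $G^-(\infty)=S_\infty G^+(\infty)$.

\emph{Step 2: two series solutions.} For the rest of the proof, $\sigma_j$ and $\hat b$ denote their values at $0$. The frozen system is \eqref{ode} with $\lambda=1$, $a_1=p/(2z)$, $a_2=(p+2)/(2z)$ and $b=\hat b/z$. Insert $\mathcal Y=z^{p/2}\sum_{n\ge0}(u_{1,n},v_{1,n},u_{2,n},v_{2,n})z^n$, with $v_{j,-1}=v_{j,0}=0$. For $n\ge0$ we obtain
\begin{align}
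(n+p+1)v_{1,n+1}&=-\sigma_1u_{1,n}, &(n+p+2)v_{2,n+1}&=\hat b\,v_{1,n+1}-\sigma_2u_{2,n},\label{c1}\\
n\,u_{1,n}+\hat b\,u_{2,n}&=\sigma_1v_{1,n-1}, &(n-1)u_{2,n}&=\sigma_2v_{2,n-1}.\label{c2}
\end{align}
Put
\[
\omega_n=\frac{(\sigma_1/2)^n}{\Gamma(\frac n2+1)\Gamma(\frac{n+p+1}2)},\qquad\text{so that}\qquad(n+2)(n+p+1)\omega_{n+2}=\sigma_1^2\omega_n .
\]
Fix $\iota\in\{0,1\}$. For $n=\iota+2k$, $k\ge0$, set
\[
u_{1,n}=(-1)^k\omega_nq_n,\qquad u_{2,n}=-(-1)^k\hat b^{-1}n\,\omega_n(q_n-q_{n-2}).
\]
Set $u_{j,n}=0$ for the other parity, and define $v_{j,n+1}$ by \eqref{c1}. The first equation in \eqref{c2} follows from the relation for $\omega_n$. The second holds for $n=0,1$, and at index $n+2$ it reads
\[
(n+1)(n+p+2)u_{2,n+2}=-\sigma_2^2u_{2,n}-\frac{\hat b\sigma_1\sigma_2}{n+p+1}u_{1,n}.
\]
This is exactly \eqref{rec}, because $r=\sigma_2^2/\sigma_1^2$ and $\kappa=\hat b^2\sigma_2/\sigma_1$.

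By Stirling's formula, $\omega_n\sim c\,\sigma_1^nn^{-p/2}/n!$ with $c>0$, and the $q_n$ are bounded. So the power series are entire of exponential type. We obtain two independent real solutions $\mathcal Y^0,\mathcal Y^1$. For both, $w$ and $\psi$ are continuous at $0$, and $Q$ and $M$ vanish there. Hence they span the solutions of Step 1.

\emph{Step 3: the shear amplitudes.} Let $u_1$ be the first component of $\mathcal Y^\iota$, continued to the first quadrant. For $y>0$,
\[
u_1(iy)=i^\iota e^{i\pi p/4}y^{p/2}\sum_{n\equiv\iota\ (2)}\omega_nq_ny^n .
\]
We have $q_n\to F_\iota$ along this parity. For large $y$, the weights $e^{-\sigma_1y}(\sigma_1y)^n/n!$ concentrate at $n\sim\sigma_1y$, with exponentially small tails and asymptotically half of the mass on each parity. Therefore
\[
e^{-\sigma_1y}u_1(iy)\to c_*i^\iota e^{i\pi p/4}F_\iota(\kappa),\qquad c_*=\tfrac c2\sigma_1^{-p/2}>0 .
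\]
Now consider
\[
\Theta(z)=e^{i\sigma_1z}u_1(z)-G_1^+(\infty)e^{2i\sigma_1z}.
\]
This function is holomorphic and of exponential type in the quadrant, and continuous up to its boundary. Along the imaginary axis it tends to the limit just found. On the real axis $u_1=G_1^+e^{i\sigma_1z}+G_1^-e^{-i\sigma_1z}$, so there it tends to $G_1^-(\infty)$. By the Phragm\'en--Lindel\"of theorem, $\Theta$ is bounded. If a bounded holomorphic function in a sector has limits along both sides, then the two limits are equal \cite[\S\S5.61, 5.64]{Ti}. Since $\mathcal Y^\iota$ is real, we conclude that
\[
G_1^-(\infty)=c_*i^\iota e^{i\pi p/4}F_\iota(\kappa),\qquad G_1^+(\infty)=\overline{G_1^-(\infty)} .
\]
For the general solution $\xi_0\mathcal Y^0+\xi_1\mathcal Y^1$, this gives
\[
|G_1^+(\infty)|^2-|G_1^-(\infty)|^2=4c_*^2F_0(\kappa)F_1(\kappa)\im(\bar\xi_0\xi_1).
\]
The unitary matrix $S_\infty$ is diagonal exactly when the left side vanishes for all $\xi_0,\xi_1\in\mathbb C$.
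\end{Proof}

Propositions \ref{noconv} and \ref{conv} prove the following.

\begin{theorem}\label{tip}
Assume {\rm(H)}. The limit $s=\lim_{\lambda\to\infty}|S_{21}(\lambda)|$ exists. It is positive if and only if {\rm(C)} holds.
\end{theorem}

\section{Observability}\label{obs}
We consider two kinds of output $\cC$. For a nonempty set $\cI\subset\{1,2\}$, the boundary output is $\cC_\cI X=(X_j(\ell))_{j\in\cI}$, where $X_1=w$ and $X_2=\psi$. The distributed output is $\cC_DX=\sqrt{DI_\rho}\,\psi\in L^2(0,\ell)$, where
\begin{equation}\label{D}
D\in L^\infty(0,\ell),\qquad D\ge0,\qquad D>0\text{ on some nonempty open interval}.
\end{equation}
We say that $\cC$ is \emph{observable in time $T$} if all free solutions satisfy
\begin{equation}\label{obsineq}
E(0)\le C\int_{-T/2}^{T/2}\|\cC X_t\|^2dt .
\end{equation}
The position of the time interval is immaterial, since the energy is conserved. Define $T_*$ by
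\[
\begin{array}{l|cc}
&\text{(C) holds}&\text{(C) fails}\\ \hline
\cC_{\{1,2\}}&T_1+T_2&2T_1\\
\cC_{\{1\}},\ \cC_{\{2\}},\ \cC_D&2(T_1+T_2)&\infty
\end{array}
\]

\subsection{The limit system}
Let $\Sigma$ be a unitary matrix with $|\Sigma_{12}|=|\Sigma_{21}|=s$. At high frequency, the boundary velocities will be described by the delay system
\begin{equation}\label{delay}
\zeta_j(t+T_j)=\sum_{k=1}^2\Sigma_{jk}\zeta_k(t-T_k),\qquad j=1,2,\quad t\in\mathbb R .
\end{equation}
By the method of steps, every element of $\cL=L^2(-T_1,T_1)\times L^2(-T_2,T_2)$ extends uniquely, and continuously, to a solution in $L^2_{\rm loc}(\mathbb R)^2$. Time translation is a unitary group on $\cL$. The domain of its generator consists of $H^1$ functions, so the generator has compact resolvent. Hence the solutions of the form $\sum_{n=1}^Ne^{i\mu^nt}\zeta^n$, with $\mu^n\in\mathbb R$ and $\zeta^n\in\mathbb C^2$, are dense. We call them trigonometric solutions.

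Put $t_j(x)=T_j-\tau_j(x)$. To the outputs $\cC_\cI$ and $\cC_D$ we associate, respectively,
\begin{align*}
O_T(\zeta)&=\sum_{j\in\cI}\frac1{Z_j(\ell)}\int_{-T/2}^{T/2}|\zeta_j|^2dt,\\
O_T(\zeta)&=\frac14\int_0^\ell D\sigma_2\int_{-T/2}^{T/2}\big(|\zeta_2(t+t_2(x))|^2+|\zeta_2(t-t_2(x))|^2\big)dt\,dx .
\end{align*}

\begin{proposition}\label{lim}
\begin{enumerate}
\item[{\rm(i)}] If $T_*<\infty$, then $O_{T_*}(\zeta)\ge c_0\|\zeta\|_\cL^2$ for all solutions of \eqref{delay}, with $c_0>0$ independent of the choice of $\Sigma$.
\item[{\rm(ii)}] Suppose that $\cC$ is a boundary output or that {\rm(C)} fails. If $T<T_*$, then \eqref{delay} has a nonzero solution with $O_T(\zeta)=0$.
\end{enumerate}
\end{proposition}
\begin{Proof}
If (C) fails, then $\Sigma$ is diagonal by Theorem \ref{tip}. The two components are then independent, and both claims are immediate. So let $s>0$ and $\{j,k\}=\{1,2\}$.

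(i) Row $j$ of \eqref{delay} and row $j$ of the inverse relation give
\[
s|\zeta_k(t\pm T_k)|\le|\zeta_j(t+T_j)|+|\zeta_j(t-T_j)| .
\]
Square this and integrate over $|t|<T_*/2-T_j$. We see that the norm of $\zeta_j$ in $L^2(-T_*/2,T_*/2)$ bounds the norm of $\zeta_k$ on the set $T_1+T_2-T_*/2<|t|<T_k$. For $\cC_{\{j\}}$, this set is $0<|t|<T_k$. For $\cC_{\{1,2\}}$, take $j=2$. The set is then $T_*/2<|t|<T_1$, which is the only part not observed directly. The case of $\cC_D$ reduces to that of $\cC_{\{2\}}$, because the translates of $(-T_*/2,T_*/2)$ by $\pm t_2(x)$ cover this interval.

(ii) Let $2T_j<T<2(T_1+T_2)$. Take data in $\cL$ with $\zeta_j=0$ and with $\zeta_k\ne0$ supported in $|t|<T_1+T_2-T/2$. For $0<t<T/2-T_j$, row $j$ reads $\zeta_j(t+T_j)=\Sigma_{jj}\zeta_j(t-T_j)$. Step by step, $\zeta_j=0$ on $(0,T/2)$. The inverse relation gives the same on $(-T/2,0)$. This settles $\cC_{\{j\}}$. For $\cC_{\{1,2\}}$ and $2T_2<T<T_1+T_2$, take $j=2$ and choose the support of the datum $\zeta_1$ inside $(T/2,T_1+T_2-T/2)$. Smaller $T$ follow by monotonicity.
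\end{Proof}

\subsection{Wave packets}
Let $\bT=\operatorname{diag}(T_1,T_2)$. Every sequence $\Lambda_k\to+\infty$ has a subsequence along which
\begin{equation}\label{Sigma}
e^{-i\Lambda_k\bT}S(\Lambda_k)e^{-i\Lambda_k\bT}\to\Sigma ,
\end{equation}
where $\Sigma$ is unitary and $|\Sigma_{21}|=s$. Given such a subsequence, a \emph{packet} is a sequence
\[
X_k(t)=-i\sum_{n=1}^Ne^{i\lambda_k^nt}X_k^n,\qquad X_k^n\in\cN_{\lambda_k^n},
\]
with $N$ fixed and $\lambda_k^n-\Lambda_k\to\mu^n$. We also require that the boundary values of $X_k^n$ satisfy $(u_1,u_2)(\ell)\to\zeta^n$ and $(v_1,v_2)(\ell)\to0$. The \emph{profile} of the packet is $\zeta(t)=\sum_ne^{i\mu^nt}\zeta^n$. Each $X_k$ solves \eqref{sys}, and the corresponding controls tend to zero uniformly in $t$.

\begin{proposition}\label{packet}
The profiles of packets are exactly the trigonometric solutions of \eqref{delay}. For every packet, the energies $E_k$ and the outputs satisfy
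\[
E_k(0)\to\tfrac14\|\zeta\|_\cL^2,\qquad\int_{-T/2}^{T/2}\|\cC\partial_tX_k\|^2dt\to O_T(\zeta).
\]
\end{proposition}
\begin{Proof}
The amplitudes of $X_k^n$ satisfy
\begin{equation}\label{amp}
g^\pm(\ell)=\tfrac12e^{\mp i\lambda_k^n\bT}\zeta^n+o(1).
\end{equation}
By \eqref{hf4} and \eqref{Sigma}, the relation $g^-(\ell)=S(\lambda_k^n)g^+(\ell)$ becomes $e^{i\mu^n\bT}\zeta^n=\Sigma e^{-i\mu^n\bT}\zeta^n$ in the limit. This is \eqref{delay} for the $n$th term. Conversely, given such a term, take $\lambda_k^n=\Lambda_k+\mu^n$ and prescribe $g^+(\ell)=\frac12e^{-i\lambda_k^n\bT}\zeta^n$. Then \eqref{amp} holds with both signs, so we obtain a packet.

Let $U_j(t,x)$ and $V_j(t,x)$ be the components of $\sum_ne^{i\lambda_k^nt}Y_k^n(x)$. By \eqref{amp} and \eqref{hf4},
\[
U_j\mp iV_j=e^{i\Lambda_k(t\mp t_j(x))}\zeta_j(t\mp t_j(x))+o(1)\quad\text{in }L^2(0,\ell),
\]
uniformly for bounded $t$. We have $2E_k=\sum_j\int_0^\ell\sigma_j(|U_j|^2+|V_j|^2)dx+o(1)$. The substitution $x\mapsto t_j(x)$ gives the limit of the energy.

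The $j$th boundary velocity is $Z_j(\ell)^{-1/2}U_j(t,\ell)$, and $U_j(t,\ell)=e^{i\Lambda_kt}\zeta_j(t)+o(1)$ by the definition of a packet. Finally, $\|\cC_D\partial_tX_k\|^2=\int_0^\ell D\sigma_2|U_2|^2dx$. The cross term in this integral contains the factor $e^{2i\Lambda_kt_2(x)}$, so it tends to zero by the Riemann--Lebesgue lemma.
\end{Proof}

\subsection{The inverse inequality}
Let $(\Phi_n)_{n\ge1}$ be an orthonormal basis of $\cH$ consisting of real eigenfunctions of $B$, with eigenvalues $\lambda_n^2$, $\lambda_n>0$. Put $\Phi_{-n}=\Phi_n$ and $\lambda_{-n}=-\lambda_n$. The free solutions are
\[
X(t)=\sum_{n\ne0}\frac{c_n}{i\lambda_n}e^{i\lambda_nt}\Phi_n,\qquad E=\sum_{n\ne0}|c_n|^2 .
\]
We reduce \eqref{obsineq} to frequency windows, an idea familiar from \cite{BZ,RTTT}. The windows are taken wide, so that no time is lost.

\begin{proposition}\label{high}
If $T>T_*$, there is $\Lambda_*$ such that \eqref{obsineq} holds for all free solutions with $c_n=0$ for $|\lambda_n|<\Lambda_*$.
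\end{proposition}
\begin{Proof}
\emph{Step 1: counting frequencies.} By \eqref{direct}, $\|\sum c_ne^{i\lambda_nt}\Phi_n(\ell)\|^2_{L^2(0,1)}\le C\sum|c_n|^2$. By duality,
\[
\sum_n|\Phi_n(\ell)|^2\Big|\int_0^1e^{i(\lambda_n-\Lambda)t}dt\Big|^2\le C\qquad\text{for all }\Lambda\in\mathbb R .
\]
In particular, $\Phi_n(\ell)$ is bounded. Now apply \eqref{hf2} to $\Phi_n/\lambda_n$, $n>0$. For this element, $\sum_j\int\sigma_j|u_j|^2=1$ and $|v_j(\ell)|\le C|u_j(\ell)|/\lambda_n$. We obtain $|\Phi_n(\ell)|\ge c>0$ for large $n$. Hence the number of indices $n$ with $\lambda_n$ in an interval of length one is uniformly bounded.

\emph{Step 2: one window.} Fix $L>0$. We claim that there is $\Lambda_L$ such that
\begin{equation}\label{window}
\int_{-T_*/2}^{T_*/2}\|\cC X_t\|^2dt\ge c_0E
\end{equation}
for every free solution whose frequencies lie in an interval of length $L$ contained in $\{|\lambda|\ge\Lambda_L\}$. Otherwise there are counterexamples with $E=1$ whose windows tend to infinity. By complex conjugation, we may assume that the frequencies are positive. By Step 1, a subsequence is a packet. By Proposition \ref{packet}, its profile satisfies $\|\zeta\|^2_\cL=4$ and $O_{T_*}(\zeta)\le c_0$. This contradicts Proposition \ref{lim}(i).

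\emph{Step 3: averaging over windows.} Take $\chi\in C_c^\infty(-T/2,T/2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-T_*/2,T_*/2]$. Let $X$ be a finite sum with frequencies $|\lambda_n|\ge\Lambda_L+L$. Then
\[
\mathcal Q(X):=\int\chi\|\cC X_t\|^2dt=\sum_{n,n'}c_n\bar c_{n'}\,(\cC\Phi_n,\cC\Phi_{n'})\,\hat\chi(\lambda_{n'}-\lambda_n),
\]
where $\hat\chi$ is the Fourier transform. Let $X^\Lambda$ be the part of $X$ with frequencies in $[\Lambda,\Lambda+L]$. By \eqref{window},
\[
\frac1L\int_{\mathbb R}\mathcal Q(X^\Lambda)\,d\Lambda\ge c_0E .
\]
The left side is the same double sum with the additional factor $(1-|\lambda_n-\lambda_{n'}|/L)_+$. The vectors $\cC\Phi_n$ are bounded. By Step 1 and the decay of $\hat\chi$,
\[
\sup_n\sum_{n'}|\lambda_n-\lambda_{n'}|\,|\hat\chi(\lambda_{n'}-\lambda_n)|<\infty .
\]
Schur's test therefore gives $\mathcal Q(X)\ge(c_0-C/L)E$, with $C$ independent of $L$. Choose $L$ large and conclude by density.
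\end{Proof}

It remains to examine the individual eigenfunctions.

\begin{proposition}\label{uc}
The outputs $\cC_{\{1,2\}}$ and $\cC_D$ vanish on no eigenfunction. If {\rm(C)} holds, there are finite, possibly empty, sets $\Gamma_1,\Gamma_2\subset(0,\infty)$, independent of $\gamma,\delta$, with the following property. The output $\cC_{\{1\}}$ vanishes on some eigenfunction if and only if $\delta\in\Gamma_1$, and $\cC_{\{2\}}$ does so if and only if $\gamma\in\Gamma_2$.
\end{proposition}
\begin{Proof}
If an eigenfunction vanishes at $\ell$, the Robin conditions give $Y(\ell)=0$. If $\psi=0$ on an interval, the equations give successively $M=0$, $Q=0$ and $w=0$ there. In both cases $Y\equiv0$, which is impossible.

Let $\Gamma_2$ be the set of $\gamma>0$ for which some $\cN_\lambda$ contains a nonzero element with
\[
\psi(\ell)=M(\ell)=0,\qquad Q(\ell)+\gamma w(\ell)=0 .
\]
This set has the stated property, and we show that it is finite. Let $\Delta(\lambda)$ be the determinant of the map $(w_0,\psi_0)\mapsto(\psi(\ell),M(\ell))$ given by Proposition \ref{volt}. It is an entire function. At a positive zero of $\Delta$, there is a nonzero solution with $g_2^\pm(\ell)=0$, so $S_{21}(\lambda)=0$. By Theorem \ref{tip}, this does not happen for large $\lambda$. Hence $\Delta$ has finitely many positive zeros.

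Suppose that two values $\gamma,\tilde\gamma$ arise from the same zero, with solutions $X,\tilde X$. Then $J(Y,\tilde Y)(\ell)=0$ gives $(\gamma-\tilde\gamma)w(\ell)\overline{\tilde w(\ell)}=0$. Neither boundary value vanishes, since the solutions are nonzero. So $\gamma=\tilde\gamma$. The argument for $\Gamma_1$ is the same, with the two components exchanged.
\end{Proof}

We use the following result \cite[Proposition 6.4.4]{TW}. Consider a skew-adjoint generator with compact resolvent and an admissible output operator that vanishes on no eigenvector. Suppose that the observability inequality holds in time $T'$ on the orthogonal complement of finitely many eigenspaces. Then it holds on the whole space in every time $T>T'$.

Let (R$_1$) denote the condition $\delta\notin\Gamma_1$, and (R$_2$) the condition $\gamma\notin\Gamma_2$.

\begin{theorem}\label{thmobs}
Assume {\rm(H)} and $\gamma,\delta>0$.
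\begin{description}
\item[{\rm(i)} {\it Two traces:}] The output $\cC_{\{1,2\}}$ is observable for $T>T_*$ and not for $T<T_*$.
\item[{\rm(ii)} {\it One trace:}] The output $\cC_{\{j\}}$ is observable in some time if and only if {\rm(C)} and {\rm(R$_j$)} hold. It is then observable for $T>2(T_1+T_2)$ and not for $T<2(T_1+T_2)$.
\item[{\rm(iii)} {\it Distributed output:}] Under \eqref{D}, the output $\cC_D$ is observable in some time if and only if {\rm(C)} holds. It is then observable for every $T>2(T_1+T_2)$.
\end{description}
\end{theorem}
\begin{Proof}
The outputs are admissible by \eqref{direct}. The positive statements follow from Propositions \ref{high} and \ref{uc} and the result just quoted. If (C) holds and (R$_j$) fails, an eigenfunction violates \eqref{obsineq} for every $T$.

In the remaining negative cases, Proposition \ref{lim}(ii) applies. Choose $\Lambda_k$ and $\Sigma$ as in \eqref{Sigma}, and let $\varepsilon>0$. By density, there is a trigonometric solution with $\|\zeta\|^2_\cL=4$ and $O_T(\zeta)<\varepsilon$. Take a packet $X_k$ with this profile, and let $\tilde X_k$ be the free solution with the same state at $t=0$. The controls of $X_k$ tend to zero, so \eqref{direct} shows that the difference of the outputs tends to zero in $L^2$. By Proposition \ref{packet}, the energy of $\tilde X_k$ tends to $1$, while the integral in \eqref{obsineq} tends to $O_T(\zeta)<\varepsilon$. Hence \eqref{obsineq} fails.
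\end{Proof}

\section{Controllability}\label{contr}
Let $X$ solve \eqref{sys}, and let $\tilde X$ be a free solution. Polarizing the energy identity in \eqref{direct} gives
\[
\Big[(X_t,\tilde X_t)_\cH+B(X,\tilde X)\Big]_0^T=\int_0^Tf\cdot\overline{\tilde X_t(t,\ell)}\,dt .
\]
Consider the map that sends the controls $(f_j)_{j\in\cI}$ to the state reached from rest at time $T$, any other control being zero. By the identity above, its adjoint sends the final state of $\tilde X$ to $\cC_\cI\tilde X_t$. A bounded operator between Hilbert spaces is onto if and only if its adjoint is bounded below. So exact controllability in time $T$ is equivalent to \eqref{obsineq} for $\cC_\cI$; this is the duality behind the Hilbert Uniqueness Method. Theorem \ref{thmobs} therefore gives the next two results.

\begin{theorem}[One control]\label{one}
Assume {\rm(H)} and $\gamma,\delta>0$, and let $j\in\{1,2\}$. System \eqref{sys} is exactly controllable in $\cV\times\cH$ in some time by $f_j\in L^2(0,T)$ alone if and only if {\rm(C)} and {\rm(R$_j$)} hold. In that case it is exactly controllable for every $T>2(T_1+T_2)$, and for no $T<2(T_1+T_2)$.
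\end{theorem}

\begin{theorem}[Two controls]\label{two}
Assume {\rm(H)} and $\gamma,\delta>0$. Let $T_*=T_1+T_2$ if {\rm(C)} holds, and $T_*=2T_1$ otherwise. System \eqref{sys} is exactly controllable in $\cV\times\cH$ by $f_1,f_2\in L^2(0,T)$ for every $T>T_*$, and for no $T<T_*$.
\end{theorem}

\begin{remark}\rm
Under (C), two controls suffice in a time shorter than the round trip $2T_1$ of the slower wave. The tip thus also shortens the control time, compared with a non-degenerate beam that has the same wave speeds.
\end{remark}

\section{Stabilizability}\label{stab}
For boundary stabilization, we put
\begin{equation}\label{fb}
f_1=-\alpha_1w_t(t,\ell),\qquad f_2=-\alpha_2\psi_t(t,\ell),\qquad\alpha_1,\alpha_2\ge0,
\end{equation}
in \eqref{sys}. For distributed stabilization, we put $f=0$ and replace the second equation by
\begin{equation}\label{damp}
I_\rho\psi_{tt}-M_x+Q+D(x)I_\rho\psi_t=0 .
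\end{equation}
Both systems have the weak form
\[
\frac d{dt}(X_t,\phi)_\cH+B(X,\phi)+(\cC X_t,\cC\phi)=0,\qquad\phi\in\cV,
\]
with $\cC X=(\sqrt{\alpha_1}\,w(\ell),\sqrt{\alpha_2}\,\psi(\ell))$ or $\cC=\cC_D$. The operator $\cC$ is bounded on $\cV$. By the Lax--Milgram and Lumer--Phillips theorems, the system generates a contraction semigroup on $\cV\times\cH$, and
\begin{equation}\label{diss}
E(0)-E(T)=\int_0^T\|\cC X_t\|^2dt .
\end{equation}
We call it exponentially stable if $E(t)\le Ce^{-ct}E(0)$ for all data, with fixed $C,c>0$. The next argument is due to Haraux \cite{Ha}; see \cite{AT} for unbounded feedbacks.

\begin{proposition}\label{equiv}
The damped system is exponentially stable if and only if $\cC$ is observable in some time.
\end{proposition}
\begin{Proof}
Let $X$ be the damped solution and $\tilde X$ the free solution with the same data. Their difference starts from rest and solves the undamped system driven by the feedback term of $X$. By \eqref{direct}, or by Duhamel's formula for $\cC_D$, we obtain $\|\cC\tilde X_t\|_{L^2(0,T)}\le C_T\|\cC X_t\|_{L^2(0,T)}$.

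The energy of the difference at time $T$ equals $-\re\int_0^T(\cC X_t,\cC X_t-\cC\tilde X_t)dt$ and is nonnegative. Hence $\|\cC X_t\|_{L^2(0,T)}\le\|\cC\tilde X_t\|_{L^2(0,T)}$. By \eqref{diss}, observability in time $T$ is therefore equivalent to an inequality $E(T)\le(1-c)E(0)$ with $c>0$. The semigroup property completes the proof.
\end{Proof}

Combining this with Theorem \ref{thmobs}, we arrive at the following.

\begin{theorem}\label{thmstab}
Assume {\rm(H)} and $\gamma,\delta>0$.
\begin{enumerate}
\item[{\rm(i)}] Let $D$ satisfy \eqref{D}. The beam with the damping \eqref{damp} is exponentially stable if and only if $m=1$ and $\kappa\notin\cE(p,r)$.
\item[{\rm(ii)}] Let $\alpha_j>0$ and let the other gain be zero. The beam with the feedback \eqref{fb} is exponentially stable if and only if {\rm(C)} and {\rm(R$_j$)} hold.
\item[{\rm(iii)}] If $\alpha_1,\alpha_2>0$, the beam with the feedback \eqref{fb} is exponentially stable.
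\end{enumerate}
\end{theorem}

\begin{remark}\rm
The constants for a single actuator depend on the conversion coefficient $s$. We claim no uniformity for slender wedges; indeed, the exceptional slopes of Example \ref{wedge} accumulate at zero. We have not decided controllability at $T=T_*$, and we have not treated wave speeds that meet. Finally, the restriction $m<2$ is needed already in Proposition \ref{emb}. For a nonzero $\chi\in C_c^\infty(1,2)$, the pairs $w=\chi(x/\varepsilon)$, $\psi=-w'$ satisfy $B(X,X)\le C\varepsilon^{2m-4}\|X\|_\cH^2$, so compactness is lost for $m\ge2$. The same threshold occurs for tapered Euler--Bernoulli beams \cite{BHN}.
\end{remark}

\end{document}
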